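\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\uX}{\underline{X}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\oJ}{\overline{J}}
\newcommand{\bpc}{\texttt{BP-CLUST}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Clustering of Sparse Two-Block Core-Periphery Networks\\ with a Core of Moderate Size}
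\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding the squared adjacency matrix has been proposed for sparse core-periphery networks, on the grounds that two-step walks make better use of scarce edges. This raises two questions: how small can the clustering error be, and how many steps are needed to attain it? We answer both for directed and undirected two-block stochastic block models with core-periphery ordering, when the core holds between $1/9$ and $3/4$ of the $N$ nodes and the expected degrees are bounded or of order $N^{o(1)}$. With known parameters, $t$ rounds of belief propagation reproduce the exact posterior probability of core membership to mean squared error $2\gamma^{t-1}+o(1)$, where $\gamma<1$ is an absolute constant. Hence there is no statistical--computational gap, and a number of steps depending only on the desired accuracy suffices at every such density and signal strength. At bounded degree we identify the limit of the smallest possible misclustering rate. When the connection rates are positive and strictly ordered, it is attained in almost linear time without knowledge of the parameters. Some restriction on the block sizes is necessary, because the algorithm can be suboptimal when either block is very small. The proof shows that density evolution is a contraction on a cone of Stieltjes functions, and uses no symmetry between the blocks.
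\end{abstract}

\noindent\textbf{Keywords:} Bayes risk; belief propagation; clustering; core-periphery networks; stochastic block model.

\section{Introduction}\label{sec:intro}

Many social, economic and transport networks consist of a well-connected core and a periphery whose members have few ties to one another \citep{BE00}. The simplest statistical description is a stochastic block model with two blocks, in which edges are most likely inside the core and least likely inside the periphery. The clustering task is to recover the blocks from one observed network, which is often directed and sparse.

A common approach is Adjacency Spectral Embedding \citep{STFP12}, whose suitability for this structure has been studied through Chernoff information \citep{Pri19,CTP19}. For sparse networks, \citet{PNR25} propose Doubled Adjacency Spectral Embedding (DASE), which embeds the matrix of two-step walk counts, and they suggest higher powers as a next step. Their bounds are stated for connection probabilities that do not decrease with the number of nodes. At bounded degree no method is consistent, although eigenvectors of a directed adjacency matrix can still be informative \citep{CS21}. In this regime one would like to know the smallest attainable error, and how much of the relevant information lies one, two or many steps from a node. Results for diverging degrees, such as those of \citet{LWY26}, do not address these questions.

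The natural candidate for an optimal method is belief propagation (BP), developed for block models by \citet{DKMZ11}. \citet{ZMN15} applied it to core-periphery networks. They argued heuristically that it is optimal, and noted that there were no firm results on the number of iterations it requires. Rigorous work at bounded degree has concentrated on \emph{symmetric} communities. For two such communities, optimality of suitably initialised BP was proved for strong signals by \citet{MNS16}, in a wider range by \citet{ACGP21}, and in general by \citet{YP22}; see also \citet{HHMRS26}. The uniqueness arguments behind these results use the symmetry between the labels, which a core and its periphery do not have.

Less is known without that symmetry. \citet{MX16} proved that BP is optimal for two undirected blocks with different expected degrees, provided that the blocks have equal size and the degrees tend to infinity. They left unequal sizes open. \citet{Mon15} treated a single dense block in a uniform background. He proved that local algorithms can be suboptimal when the block is very small, and predicted by the cavity method that this cannot happen when it is large.

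In this article we prove that BP is optimal for \emph{every} two-block core-periphery connection matrix, directed or undirected, when the core proportion lies in $[1/9,3/4]$ and the expected degrees are at most $N^{o(1)}$. Its distance from the exact posterior decays geometrically in the number of rounds, with absolute constants. This establishes the optimality proposed by \citet{ZMN15} in that range, and the prediction of \citet{Mon15} for all block proportions of at least $1/9$. It also answers the question of \citet{MX16} for core-periphery matrices and proportions in $[1/9,3/4]$. We know of no earlier result which gives the optimal error at all bounded degrees for such matrices, even for equal block sizes. We do not claim that the endpoints $1/9$ and $3/4$ are sharp.

The algorithm is standard, as is the reduction of its analysis to a tree \citep{MNS15,MX16}. The new part is the analysis on the tree. We encode the information about a node in a Stieltjes function, and show that one round of BP contracts a weighted logarithmic distance between such functions. The contraction follows from two inequalities for testing between Poisson processes when one intensity dominates the other. The core-periphery ordering provides exactly this domination, since every edge at a node is evidence that the node lies in the core.

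Section \ref{sec:background} sets out the model and the performance measure. Section \ref{sec:method} describes the algorithm and states the results, and Section \ref{sec:example} evaluates the bounds for the benchmark model of \citet{PNR25}. Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app}.

\section{Background}\label{sec:background}

We consider a graph on $[N]=\{1,\dots,N\}$ without self-loops, with edge set $\mathcal{E}$ and adjacency matrix $A$. Graph distances ignore edge directions. We write $\sigma(z)=1/(1+e^{-z})$ and $\logit=\sigma^{-1}$.

\subsection{Sparse Stochastic Block Modelling Framework}

\begin{definition}\label{def:sbm}
Let $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$, and let
\[
C=\begin{bmatrix}p&q\\ r&s\end{bmatrix}.
\]
The labels $\theta_1,\dots,\theta_N$ are independent with $\PP(\theta_i=a)=\pi_a$. Given the labels, the entries $A_{ij}\sim\mathrm{Bernoulli}(C_{\theta_i\theta_j}/N)$ are independent over $i\neq j$ in the directed model. In the undirected model $q=r$, the matrix $A$ is symmetric, and the entries are independent over $i<j$.
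\end{definition}

Thus $p,q,r,s$ are connection probabilities multiplied by $N$. To treat both models together, let $\cO=\{+,-\}$ in the directed model and $\cO=\{+\}$ in the undirected model, and put $C^+=C$ and $C^-=C^\top$. The set $\partial i$ of oriented neighbours of $i$ contains $(j,+)$ when $A_{ij}=1$. In the directed model it also contains $(j,-)$ when $A_{ji}=1$. The total degree parameter of block $a$ is
\[
d_a=\sum_{o\in\cO}\sum_{b=1}^2C^o_{ab}\pi_b .
\]

\subsection{Measuring Performance of Clustering}

The misclustering rate of an assignment $\hat\theta$, and its smallest possible expectation, are
\[
\cL(\hat\theta)=\frac1N\min_{\rho}\big|\{i:\theta_i\neq\rho(\hat\theta_i)\}\big|,
\qquad R_N^*=\inf_{\hat\theta}\EE\,\cL(\hat\theta).
\]
Here $\rho$ runs over the permutations of $\{1,2\}$. The infimum is over all functions of $A$, $\pi$ and $C$, with no limit on computation. In particular, $R_N^*$ is a lower bound for clustering by an embedding of any power of $A$. We also compare estimated membership probabilities with the exact posterior
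\[
X_i^*=\PP(\theta_i=1\mid A).
\]

\subsection{Core-periphery Graphs}

\begin{definition}\label{def:cp}
The matrix $C$ is \emph{core-periphery}, with block $1$ as the core, if
\[
0\le s\le\min(q,r),\qquad \max(q,r)\le p,\qquad q,r>0 .
\]
It is \emph{strictly ordered} if $0<s<\min(q,r)$ and $\max(q,r)<p$.
\end{definition}

This class contains the models of \citet{ZMN15} and \citet{PNR25}. Its boundary includes the planted dense subgraph ($q=r=s$) and the ideal structure with no edges inside the periphery ($s=0$).

\section{Graph Clustering with Local Belief Propagation}\label{sec:method}

\subsection{The Limiting Tree}\label{sec:tree}

The neighbourhood of a node is approximated by the following random tree. The root has a label drawn from $\pi$. A node with label $a$ has, independently for each $o\in\cO$ and $b\in\{1,2\}$, a $\mathrm{Poisson}(C^o_{ab}\pi_b)$ number of children with label $b$, attached by edges of orientation $o$.

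Let $\uX_t$ be the posterior probability that the root has label $1$, given the unlabelled oriented tree to depth $t$. Let $\oX_t$ be the same probability when the labels at depth $t$ are also given. Put
\[
z_0=\logit\pi_1,\qquad f_o(z)=\log\frac{C^o_{11}e^z+C^o_{12}}{C^o_{21}e^z+C^o_{22}} .
\]
Bayes' rule gives $\uX_0=\pi_1$ and
\begin{equation}\label{eq:bp}
\logit\uX_{t+1}=z_0-d_1+d_2+\sum_{j}f_{o_j}\big(\logit\uX_{t,j}\big).
\end{equation}
The sum is over the children $j$ of the root, $o_j$ is the orientation of the edge to $j$, and $\uX_{t,j}$ is computed from the subtree of $j$. The sequence $\uX_t$ is a bounded martingale, and we denote its limit by $X_\infty$.

\subsection{The Graph Clustering Algorithm (\bpc)}

Algorithm \ref{alg} applies \eqref{eq:bp} to the observed graph. For undirected graphs it is the algorithm of \citet{MX16}. One round uses only the degrees, two rounds use the two-step neighbourhood, and so on. Computing the full sum at each node and subtracting individual terms gives a cost of $O(t(N+|\mathcal{E}|))$ operations.

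\begin{algorithm}[ht]
\caption{Local belief propagation clustering (\bpc)}\label{alg}
\textbf{Input}: Adjacency matrix $A$, parameters $(\pi,C)$, number of rounds $t\ge1$\\
\textbf{Output}: Core probabilities $\hat X^{(t)}$ and labels $\hat\theta^{(t)}$
\begin{algorithmic}[1]
\State Set $z^{(0)}_{i\to j}=z_0$ for all adjacent $i,j$.
\For{$n=1,\dots,t-1$ and all adjacent $i,j$}
\State $z^{(n)}_{i\to j}=z_0-d_1+d_2+\sum_{(k,o)\in\partial i,\ k\ne j}f_o\big(z^{(n-1)}_{k\to i}\big)$
\EndFor
\State Set $\hat X^{(t)}_i=\sigma\big(z_0-d_1+d_2+\sum_{(k,o)\in\partial i}f_o(z^{(t-1)}_{k\to i})\big)$.
\State Set $\hat\theta^{(t)}_i=1$ if $\hat X_i^{(t)}\ge1/2$, and $\hat\theta^{(t)}_i=2$ otherwise.
\end{algorithmic}
\end{algorithm}

Unknown parameters can be estimated by moments, in the spirit of \citet{BCL11}. Let $g_i=\sum_jA_{ij}$ and $\hat m_k=N^{-1}\sum_ig_i(g_i-1)\cdots(g_i-k+1)$, with $\hat m_0=1$. First solve
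\begin{equation}\label{eq:est1}
\hat\pi_1\hat\lambda_1^k+\hat\pi_2\hat\lambda_2^k=\hat m_k\quad(k=0,1,2,3),\qquad\hat\lambda_1>\hat\lambda_2 .
\end{equation}
Then obtain $\hat C$ from the linear equations
\begin{equation}\label{eq:est2}
\sum_{a,b}\hat\pi_a\hat\lambda_a^k\,\hat C_{ab}\,\hat\pi_b\hat\lambda_b^l
=\frac1N\sum_{i,j:\,A_{ij}=1}(g_i-1)^k(g_j-A_{ji})^l\qquad(k,l\in\{0,1\}).
\end{equation}
If there is no unique positive solution, use any fixed positive parameters.

\subsection{Theoretical Properties of \bpc}

\subsubsection{Notation and Assumptions}

For a core-periphery matrix with $ps<qr$, define
\[
\kappa=\frac{qr-ps}{qr-s\max(q,r)}\in(0,1].
\]

\begin{assumption}\label{as:cp}
The graph follows Definition \ref{def:sbm}, directed or undirected, and $C$ is core-periphery.
\end{assumption}

\begin{assumption}\label{as:size}
One of the following holds:
\begin{enumerate}
\item[(a)] $ps\ge qr$ and $8\pi_1\min(q,r)\ge\pi_2s$;
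\item[(b)] $ps<qr$ and $\kappa^5\pi_1\le3\pi_2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:sparse}
The vector $\pi$ is fixed. The matrix $C$ and the integer $t\ge1$ may depend on $N$, subject to $t\log(2+p)=o(\log N)$.
\end{assumption}

Assumption \ref{as:size} holds for \emph{every} core-periphery matrix when $1/9\le\pi_1\le3/4$. It also admits many smaller cores. Case (b) places no lower bound on $\pi_1$. Case (a) asks only that the core accounts for at least one ninth of the expected edges at a periphery node, in each direction.

\subsubsection{Optimality of Clustering Using \bpc}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma<1$ such that, under Assumptions \ref{as:cp}, \ref{as:size} and \ref{as:sparse}, \bpc\ with the true parameters satisfies, as $N\to\infty$,
\begin{align}
\EE\big(\hat X_i^{(t)}-X_i^*\big)^2&\le2\gamma^{t-1}+o(1)\qquad\text{for every node } i,\label{eq:main1}\\
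\EE\,\cL(\hat\theta^{(t)})&\le R_N^*+3\gamma^{(t-1)/2}+o(1).\label{eq:main2}
\end{align}
One may take $\gamma=0.98$ in case (b), and $\gamma=2/e$ whenever $\pi_1=1/2$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The theorem shows that $O(\log(1/\varepsilon))$ steps bring the error within $\varepsilon$ of the best possible, whatever the density and signal strength within its scope. Any $t\to\infty$ permitted by Assumption \ref{as:sparse} gives asymptotic optimality. For general proportions in case (a) we have not optimised $\gamma$, and the value supplied by the proof is extremely close to one.

\subsubsection{Results for Bounded Degrees}

When $C$ is fixed, the optimal error has a limit determined by the recursion \eqref{eq:bp}.

\begin{corollary}\label{cor:fixed}
Let $\pi$ and $C$ be fixed and satisfy Assumptions \ref{as:cp} and \ref{as:size}.
\begin{enumerate}
\item[(i)] $R_N^*$ converges to $R_\infty=\EE\min(X_\infty,1-X_\infty)$, and $R_\infty>0$.
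\item[(ii)] Let $C$ be strictly ordered, and let $t\to\infty$ with $t=o(\log N)$. Then the expected misclustering rate of \bpc, run with the estimates \eqref{eq:est1}--\eqref{eq:est2}, converges to $R_\infty$.
\item[(iii)] Let $C$ be strictly ordered. For fixed $t\ge1$, the limit $\lim_N\EE(\hat X_i^{(t)}-X_i^*)^2$ exists. It is zero if $ps=qr$. Otherwise it is positive and strictly decreasing in $t$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:fixed}. Part (iii) gives a precise form to the intuition behind doubling. Unless $ps=qr$, two steps carry strictly more information than one, and each further step adds some more. Theorem \ref{thm:main} shows that these gains vanish geometrically. The sufficiency of degrees for BP when $ps=qr$ was observed by \citet{ZMN15}.

A condition on the block sizes cannot be omitted at either end. For a small core the next result is essentially due to \citet{Mon15}. Appendix \ref{app:gap} adapts his argument to our loss function and to a small periphery.

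\begin{proposition}\label{prop:gap}
Let $\varepsilon=\min(\pi_1,\pi_2)\le10^{-4}$. There is a fixed undirected core-periphery model such that, for every choice of $t=o(\log N)$,
\[
\liminf_{N\to\infty}\EE\,\cL(\hat\theta^{(t)})\ge0.99\,\varepsilon,
\qquad\limsup_{N\to\infty}R_N^*\le0.4\,\varepsilon .
\]
\end{proposition}

\section{Application to a Benchmark Model}\label{sec:example}

The simulations of \citet{PNR25} use connection matrices proportional to
\[
C_0=\begin{bmatrix}1&0.6\\0.6&0.3\end{bmatrix},
\]
with core proportions from $0.1$ to $0.9$. Here $ps<qr$ and $\kappa=1/3$, so Assumption \ref{as:size}(b) holds for all $\pi_1\le729/730$. For this model the proof gives small explicit constants.

\begin{corollary}\label{cor:example}
Let $C$ be a positive multiple of $C_0$, let $\pi_1\le0.9$, and let Assumption \ref{as:sparse} hold. In both the directed and the undirected model,
\[
\EE\big(\hat X_i^{(t)}-X_i^*\big)^2\le0.016\times0.17^{\,t-1}+o(1).
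\]
\end{corollary}

See Appendix \ref{app:example} for the calculation. In large sparse networks of this type, the two-step neighbourhood therefore determines the posterior to mean squared error below $0.003$. This supports the choice of two steps for this model. It does not show that DASE itself extracts all of that information.

\section{Conclusion}\label{sec:conc}

For sparse two-block core-periphery models satisfying Assumption \ref{as:size}, optimal clustering is a local problem. A neighbourhood whose radius depends only on the required accuracy contains almost all the information about a node, and BP recovers it. At bounded degree, $R_\infty$ is an exact benchmark for embeddings of the adjacency matrix and its powers.

The exact range of core proportions for which BP is always optimal remains open. The large-degree cavity calculation of \citet{Mon15} suggests a lower endpoint near $0.04$, compared with our $1/9$. Models with more than two layers are also not covered, since our representation of information by one scalar function is specific to two labels.

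\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theoretical Results}\label{app}

\paragraph{Additional notation.}
Let $\nu$ be a finite measure with compact support in $(-1,\infty)$. The \emph{Poisson experiment} $\nu$ consists of observing a Poisson process $\{w_j\}$ whose intensity is $(1+w)\nu(dw)$ under label $1$ and $\nu(dw)$ under label $2$. Its log-likelihood ratio and its \emph{profile} are
\[
L=\sum_j\log(1+w_j)-\int w\,d\nu,\qquad J(y)=\int\frac{w^2}{1+wy}\,\nu(dw),\quad y\in[0,1].
\]
When label $1$ has prior probability $\vartheta\in(0,1)$, we write $\EE_{J,\vartheta}$ for expectation and put
\[
Z=\logit\vartheta+L,\qquad X=\sigma(Z),\qquad V=X(1-X),\qquad M_\vartheta(J)=\EE_{J,\vartheta}X^2 .
\]
Subscripts are dropped when clear, and $\EE_a$ denotes expectation given label $a$. Since $X$ is the posterior probability of label $1$,
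\begin{equation}\label{eq:bayes}
\EE X=\vartheta,\qquad\EE[X\phi(Z)]=\vartheta\,\EE_1\phi(Z).
\end{equation}

For a compact interval $W\subset(0,\infty)$, let $\cJ$ be the set of profiles of nonzero finite measures on $W$. These profiles are positive and continuous. A profile determines $\nu$, because its derivatives at $0$ give the moments of $w^2\nu$. By compactness, pointwise convergence within $\cJ$ therefore implies weak convergence of the measures. Conditioning on the number of Poisson points then shows that $\EE_{J,\vartheta}\phi(X)$ is continuous in $J$ for every continuous $\phi$ on $[0,1]$.

The profile is a family of $\chi^2$-type divergences indexed by a prior, as in the description of the less noisy order by \citet{MP18}. We compare profiles in a weighted version of the metric of \citet{Tho63}. The general strategy of proving uniqueness for BP through a quantitative comparison of channels is that of \citet{YP22}, who use degradation of symmetric channels.

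\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The main step is to show that distant labels on the tree are uniformly irrelevant.

\begin{proposition}\label{prop:tree}
Under Assumptions \ref{as:cp} and \ref{as:size}, $\EE(\oX_t-\uX_t)^2\le2\gamma^{t-1}$ for every $t\ge1$, with $\gamma$ as in Theorem \ref{thm:main}.
\end{proposition}

It suffices to prove this for strictly ordered $C$. Indeed, the left side is a difference of two minimum mean squared errors for the root label. It is continuous in $C$ for fixed $t$, because the law of the labelled tree to depth $t$ is continuous in total variation. If $s>0$, replace $(p,s)$ by $(p/\lambda,\lambda s)$ and let $\lambda\uparrow1$. If $s=0$, so that $\kappa=1$, replace $(p,0)$ by $(p+\lambda,\lambda)$ and let $\lambda\downarrow0$. Near the limit, these matrices are strictly ordered and satisfy the same case of Assumption \ref{as:size}.

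Until the proposition is proved, we therefore take $C$ to be strictly ordered. We fix a compact interval $W\subset(0,\infty)$ containing all the numbers $C^o_{1b}/C^o_{2b}-1$.

\begin{lemma}\label{lem:interp}
Let $J_0,J_1\in\cJ$ and $h\in[0,1]$. Both $J_h=(1-h)J_0+hJ_1$ and $J_h=J_0^{1-h}J_1^h$ belong to $\cJ$. Along either path,
\begin{equation}\label{eq:deriv}
\frac{d}{dh}M_\vartheta(J_h)=\EE_{J_h,\vartheta}\big[V^2\,(\partial_hJ_h)(X)\big].
\end{equation}
\end{lemma}

Formula \eqref{eq:deriv} is a Poisson counterpart of the derivative of the Gaussian mean squared error \citep{GWSV11}. Closure of Stieltjes functions under geometric means is classical \citep[Chapter 7]{SSV12}. We give the argument because we need to keep track of the support.

\begin{proof}
The linear path corresponds to $\nu_h=(1-h)\nu_0+h\nu_1$. Write $\EE_1\sigma(Z)$ as a series over the number of Poisson points and differentiate term by term, which is valid because the measures are finite and $\sigma,\sigma'$ are bounded. With $\ell=\log(1+w)$, the derivative is
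\[
\int\EE_1\big[(1+w)\{\sigma(Z+\ell)-\sigma(Z)\}-w\sigma'(Z)\big]\,(\nu_1-\nu_0)(dw).
\]
Since $\sigma(Z+\ell)=X(1+w)/(1+wX)$, the expression in square brackets equals $X(1-X)^2w^2/(1+wX)$. Now \eqref{eq:bayes} gives \eqref{eq:deriv}.

For the geometric path, let $U=\{1/w:w\in W\}$ and $\Omega=\mathbb{C}\setminus(-U)$. The substitution $u=1/w$ shows that $\cJ$ consists of the functions $\int\tau(du)/(u+y)$, where $\tau$ is a nonzero finite positive measure on $U$. By the Nevanlinna representation and Stieltjes inversion \citep[Chapter 3]{Akh65}, these are exactly the functions which are holomorphic on $\Omega$, real on $\Omega\cap\mathbb{R}$, of order $O(1/|y|)$ at infinity, and have negative imaginary part on the upper half-plane.

For non-real $y$, the values $J_0(y)$ and $J_1(y)$ lie in the same open half-plane. For real $y\in\Omega$ they are nonzero and have the same sign. Thus $J_1/J_0$ avoids $(-\infty,0]$, and $J_h=J_0(J_1/J_0)^h$, with the principal power, is holomorphic on $\Omega$. It is real on $\Omega\cap\mathbb{R}$ and of order $O(1/|y|)$. On the upper half-plane its argument is $(1-h)\arg J_0+h\arg J_1\in(-\pi,0)$. Hence $J_h\in\cJ$.

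Finally, integrate \eqref{eq:deriv} along the linear path from $J_h$ to $J_{h'}$, divide by $h'-h$, and let $h'\to h$. The quotient $(J_{h'}-J_h)/(h'-h)$ converges uniformly on $[0,1]$, and expectations are continuous in the profile. This proves \eqref{eq:deriv} for the geometric path.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $J\in\cJ$, $H=\frac12\int(\sqrt{1+w}-1)^2d\nu$ and $\zeta=\EE\sqrt V$. Then $\zeta=\sqrt{\vartheta(1-\vartheta)}\,e^{-H}$ and
\[
\EE[V^2J(X)]\le H\zeta,\qquad
\EE[V^2J(X)X^{-2/5}]\le2H\zeta\le\frac2e\sqrt{\vartheta(1-\vartheta)} .
\]
\end{lemma}

The Bhattacharyya coefficient $e^{-H}$ plays a related role in \citet{ACGP21}.

\begin{proof}
We have $\zeta=\sqrt{\vartheta(1-\vartheta)}\,\EE_2e^{L/2}$ and $\EE_2e^{L/2}=\exp\int(\sqrt{1+w}-1-w/2)\,d\nu=e^{-H}$. By the Cauchy--Schwarz inequality,
\[
(\sqrt{1+w}+1)^2\le\{y(1+w)+1-y\}\Big(\frac1y+\frac1{1-y}\Big)=\frac{1+wy}{y(1-y)} .
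\]
Therefore $VJ(X)\le2H$. It remains to use $V\le\frac12\sqrt V$, $VX^{-2/5}\le\sqrt V$ and $He^{-H}\le1/e$.
\end{proof}

The next lemma reduces an inequality about all Poisson experiments to one in two real variables.

\begin{lemma}\label{lem:mecke}
Let $\nu$ be a finite measure with compact support in $(-1,\infty)$. Let $G:\mathbb{R}\to(0,\infty)$ be continuous with at most exponential growth, and let $\xi\ge0$ be continuous on $(0,1)$. For $z\in\mathbb{R}$ and $w$ in the support of $\nu$, write
\[
x=\sigma(z),\qquad\beta=1-x,\qquad\ell=\log(1+w),\qquad\eta=1-e^{-\ell}.
\]
Suppose that, for all such $z$ and $w$,
\begin{equation}\label{eq:cert}
\ell\,G(z+\ell)-\eta\,G(z)+\eta^2\beta\{G(z)-\beta\xi(x)\}\ge0 .
\end{equation}
Then $\EE[V^2J(X)\xi(X)]\le\EE[X^2(Z-\logit\vartheta)G(Z)]$.
\end{lemma}

\begin{proof}
The Mecke equation \citep[Theorem 4.1]{LP17} states that a Poisson process $\Pi$ with intensity $\mu$ satisfies $\EE\sum_{w\in\Pi}\phi(w,\Pi)=\int\EE\,\phi(w,\Pi+\delta_w)\,\mu(dw)$. Put $g=\sigma G$. Since $L$ has all exponential moments, we obtain
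\[
\EE_1[Lg(Z)]=\int\EE_1\big[(1+w)\ell\,g(Z+\ell)-w\,g(Z)\big]\,\nu(dw).
\]
Let $x'=\sigma(z+\ell)$. Then $\eta=w/(1+w)$ and $x/x'=(1+wx)/(1+w)=1-\beta\eta$. Multiplying \eqref{eq:cert} by $(1+w)x'$ therefore gives
\[
(1+w)\ell\,g(z+\ell)-w\,g(z)\ge x\beta^2\xi(x)\,\frac{w^2}{1+wx}.
\]
Hence $\EE_1[LXG(Z)]\ge\EE_1[X(1-X)^2\xi(X)J(X)]$, and \eqref{eq:bayes} completes the proof.
\end{proof}

We now prove the two inequalities on which the contraction rests. Put
\[
c_0=\frac5{2e}\Big(\frac4{27}\Big)^{1/5}<0.628 .
\]

\begin{lemma}\label{lem:key}
There is an absolute constant $\gamma_0<1$, not depending on $W$, such that every $J\in\cJ$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\vartheta\ge1/9$, then $\EE[V^2J(X)]\le\gamma_0\,\EE X^2$. If $\vartheta\ge1/2$, then $\gamma_0$ may be replaced by $2/e$.
\item[(ii)] For every $\vartheta\in(0,1)$,
\[
\EE[V^2J(X)X^{-2/5}]\le c_0\Big(\frac{\vartheta}{1-\vartheta}\Big)^{2/5}\EE(1-X)^2 .
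\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We apply Lemma \ref{lem:mecke} with $\xi=1$ and $G=1/F$, where, writing $k=\frac23e^z$,
\[
F(z)=\begin{cases}\frac32+k,&k\le1,\\[2pt] \frac52+\log k,&k\ge1.\end{cases}
\]
This function is continuously differentiable, and $\frac52+\log k\le F(z)\le\frac32+k$ for all $z$. Let $m=\beta\{\beta F(z)-1\}$. Since $W\subset(0,\infty)$, condition \eqref{eq:cert} follows once we show that
\[
\Psi(\ell):=\ell F(z)-F(z+\ell)(\eta+m\eta^2)\ge0\qquad\text{for all }\ell\ge0 .
\]
As $\beta=2/(2+3k)$, we have $m\le2(1-k)/(2+3k)^2$, with equality when $k\le1$.

\medskip
\underline{Case I: $k\ge1$.} Here $m\le0$ and $F(z+\ell)=F(z)+\ell\le F(z)(1+\ell/2)$. Also $\ell/\eta=\frac\ell2+\frac\ell2\coth\frac\ell2\ge1+\frac\ell2$ for $\ell>0$. Thus $\Psi\ge0$.

\medskip
\underline{Case II: $k<1$.} Since $4(1-k)(1+4k)\le(2+3k)^2$, we have
\begin{equation}\label{eq:m}
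0\le m\le\frac1{2(1+4k)} .
\end{equation}
Put $K=ke^\ell$, so that $d\eta/d\ell=1-\eta=k/K$. While $K\le1$, differentiation gives
\[
\Psi'(\ell)=\eta\Big[\frac32-K-m\Big(K+k+\frac{3k}K\Big)\Big].
\]
The bracket is concave in $K\in[k,1]$. By \eqref{eq:m}, its values at $K=k$ and $K=1$ satisfy
\[
\frac32-k-m(3+2k)\ge\frac{4k(1-k)}{1+4k}\ge0,\qquad\frac12-m(1+4k)\ge0 .
\]
So $\Psi'\ge0$ on this range. When $K>1$, we have $F(z+\ell)\ge5/2$ and $F'(z+\ell)=1$, and \eqref{eq:m} gives $2me^{-\ell}\le2mk\le1/5$. Consequently
\[
e^{\ell}\,\Psi''(\ell)=\{F(z+\ell)-2\}(1+2m\eta)-2me^{-\ell}F(z+\ell)\ge\tfrac45F(z+\ell)-2\ge0 .
\]
Since $\Psi'$ is continuous, it is nonnegative on $[0,\infty)$. As $\Psi(0)=0$, this proves $\Psi\ge0$.

\medskip
Now let $\vartheta\ge1/9$. Then
\[
z-\logit\vartheta\le z+\log8\le F(z)-\big(\tfrac52-\log12\big)\le F(z)-0.015 .
\]
Moreover $G(z)\ge\frac23(1-x)$, and $\EE[X^2(1-X)]\ge\EE V^2\ge\zeta^4$. Lemma \ref{lem:mecke} yields
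\[
\EE[V^2J(X)]\le\EE X^2-\frac{\zeta^4}{100}\le\Big(1-\frac{\zeta^4}{100}\Big)\EE X^2 .
\]
If $\zeta\le10^{-3}$, we use Lemma \ref{lem:hell} instead. Since $H\le\log(1/\zeta)$ and $\EE X^2\ge1/81$, it gives $\EE[V^2J(X)]\le81\zeta\log(1/\zeta)\,\EE X^2\le0.6\,\EE X^2$. Thus $\gamma_0=1-10^{-14}$ suffices. If $\vartheta\ge1/2$, Lemma \ref{lem:hell} gives $\EE[V^2J(X)]\le1/(2e)\le(2/e)\,\EE X^2$.

\medskip
(ii) Exchange the two labels. This gives the Poisson experiment whose measure is the image of $(1+w)\nu$ under $w\mapsto-w/(1+w)$. Its support lies in $(-1,0)$, its profile is $J(1-y)$, its prior is $1-\vartheta$ and its posterior is $1-X$. Apply Lemma \ref{lem:mecke} to it with
\[
\xi(x)=(1-x)^{-2/5},\qquad G(z)=(4/27)^{1/5}e^{-2z/5}.
\]
To check \eqref{eq:cert}, put $\lambda=-\ell>0$. Since $e^\lambda-1\ge\lambda e^{\lambda/2}$,
\[
\ell\,G(z+\ell)-\eta\,G(z)=G(z)\big(e^\lambda-1-\lambda e^{2\lambda/5}\big)\ge0 .
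\]
Also $G(z)\ge\beta\xi(x)$, because $e^{-z}=\beta/x$ and $x^2\beta\le4/27$. So \eqref{eq:cert} holds. Finally,
\[
\sup_z\,\{z-\logit(1-\vartheta)\}\,G(z)=c_0\Big(\frac\vartheta{1-\vartheta}\Big)^{2/5},
\]
which gives (ii).
\end{proof}

We next express one generation of the tree in terms of profiles. Suppose that each child of the root carries an observation, with density $\mu_b$ under label $b$ with respect to some common measure. Given root label $a$, the observations on children of orientation $o$ form a Poisson process with intensity $C^o_{a1}\pi_1\mu_1+C^o_{a2}\pi_2\mu_2$. Map each point to the number $w$ defined by
\[
1+w=\frac{C^o_{11}\pi_1\mu_1+C^o_{12}\pi_2\mu_2}{C^o_{21}\pi_1\mu_1+C^o_{22}\pi_2\mu_2}.
\]
Then $w\in W$, and the resulting points are a sufficient statistic for the root label. They form a Poisson experiment. To write down its profile, fix $y\in[0,1]$ and $o\in\cO$ and define, suppressing these two arguments,
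\begin{gather*}
u=yp+(1-y)C^o_{21},\qquad v=yC^o_{12}+(1-y)s,\qquad D=\pi_1u+\pi_2v,\qquad\vartheta=\frac{\pi_1u}D,\\
\delta_1=\frac{p-C^o_{21}}u>0,\qquad\delta_2=\frac{C^o_{12}-s}v>0,\qquad\Delta=\delta_1-\delta_2=\frac{ps-qr}{uv}.
\end{gather*}
The profile at the root, evaluated at $y$, is
\begin{equation}\label{eq:T}
\sum_{o\in\cO}\int\frac{(\delta_1\pi_1u\mu_1+\delta_2\pi_2v\mu_2)^2}{\pi_1u\mu_1+\pi_2v\mu_2}
=\sum_{o\in\cO}D\,\EE\{\delta_1X+\delta_2(1-X)\}^2,
\end{equation}
where $X$ is the posterior for a child under the prior $\vartheta$.

When the observation on a child is a Poisson experiment with profile $J$, denote \eqref{eq:T} by $TJ(y)$. This defines a map $T:\cJ\to\cJ$. Since $\EE X=\vartheta$,
\begin{equation}\label{eq:T2}
TJ(y)=\sum_{o\in\cO}D\Delta^2M_\vartheta(J)+\text{a function of $y$ not depending on $J$}.
\end{equation}
Let $\uJ_1$ be \eqref{eq:T} when the children carry no information, so that $X=\vartheta$. Let $\oJ_1$ be \eqref{eq:T} when their labels are revealed, so that $X\sim\mathrm{Bernoulli}(\vartheta)$. By induction, $\uX_t$ and $\oX_t$ are the posteriors under the prior $\pi_1$ in the experiments with profiles $\uJ_t=T^{t-1}\uJ_1$ and $\oJ_t=T^{t-1}\oJ_1$.

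From now on let $\xi(y)=1$ in case (a) of Assumption \ref{as:size}, and $\xi(y)=y^{-2/5}$ in case (b). Define
\[
\dist(J_0,J_1)=\sup_{0<y\le1}\frac{|\log J_1(y)-\log J_0(y)|}{\xi(y)} .
\]

\begin{lemma}\label{lem:contract}
For $J_0,J_1\in\cJ$ we have $\dist(TJ_0,TJ_1)\le\gamma_1\dist(J_0,J_1)$. In case (a) we may take $\gamma_1=\gamma_0$, or $\gamma_1=2/e$ if $\pi_1=1/2$. In case (b) we may take $\gamma_1=c_0\kappa^2(\pi_1/\pi_2)^{2/5}$.
\end{lemma}

\begin{proof}
It is enough to show that, for all $J\in\cJ$ and $y\in(0,1]$,
\begin{equation}\label{eq:goal}
\sum_{o\in\cO}D\Delta^2\,\EE_{J,\vartheta}[V^2J(X)\xi(X)]\le\gamma_1\,\xi(y)\,TJ(y).
\end{equation}
Indeed, along $J_h=J_0^{1-h}J_1^h$ we have $|\partial_hJ_h|\le\dist(J_0,J_1)\,\xi J_h$. Lemma \ref{lem:interp}, \eqref{eq:T2} and \eqref{eq:goal} then give
\[
|\partial_h\log TJ_h(y)|\le\gamma_1\,\xi(y)\dist(J_0,J_1),
\]
and we integrate over $h\in[0,1]$.

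\medskip
\underline{Case (a).} Here $\Delta\ge0$. As $\Delta=\partial_y\log(u/v)$, the ratio $u/v$ is smallest at $y=0$, so
\[
\frac\vartheta{1-\vartheta}\ge\frac{\pi_1C^o_{21}}{\pi_2s}\ge\frac18 .
\]
Thus $\vartheta\ge1/9$, and $\vartheta\ge1/2$ if $\pi_1=1/2$. Since $\Delta^2X^2\le(\delta_2+\Delta X)^2$, Lemma \ref{lem:key}(i) and \eqref{eq:T} give \eqref{eq:goal}.

\medskip
\underline{Case (b).} Define
\[
I_o=D\delta_2^2\,\EE_{J,\vartheta}(1-X)^2=\int\frac{(C^o_{12}-s)^2\pi_2^2\mu_2^2}{\pi_1u\mu_1+\pi_2v\mu_2}.
\]
By \eqref{eq:T}, $\sum_oI_o\le TJ(y)$. We have $C^o_{21}(C^o_{12}-s)\ge qr-s\max(q,r)$, and hence
\[
\frac{|\Delta|}{\delta_2}=\frac{qr-ps}{u(C^o_{12}-s)}\le\frac{\kappa\,C^o_{21}}u .
\]
Using $u\ge C^o_{21}$ and $v\ge yC^o_{12}$, we deduce that
\[
\frac{\Delta^2}{\delta_2^2}\Big(\frac uv\Big)^{2/5}\le\kappa^2\Big(\frac{C^o_{21}}{v}\Big)^{2/5}\le\kappa^2y^{-2/5}\Big(\frac{C^o_{21}}{C^o_{12}}\Big)^{2/5}.
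\]
By Lemma \ref{lem:key}(ii), the left side of \eqref{eq:goal} is therefore at most
\[
\gamma_1\,\xi(y)\sum_{o\in\cO}\Big(\frac{C^o_{21}}{C^o_{12}}\Big)^{2/5}I_o .
\]
This proves \eqref{eq:goal} in the undirected model, where $q=r$.

In the directed model we may assume that $\lambda=r/q\ge1$, by reversing all edges if necessary. Indicating the orientation by a superscript, we have $u^-\le u^+$, $v^-\le\lambda v^+$ and $r-s\ge\lambda(q-s)$. The integral formula for $I_o$ gives $I_-\ge\lambda I_+$. It follows that
\[
\lambda^{2/5}I_++\lambda^{-2/5}I_--(I_++I_-)=(\lambda^{2/5}-1)(I_+-\lambda^{-2/5}I_-)\le0,
\]
which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Since $\uX_t$ is the conditional expectation of $\oX_t$ given the unlabelled tree,
\[
\EE(\oX_t-\uX_t)^2=M_{\pi_1}(\oJ_t)-M_{\pi_1}(\uJ_t).
\]
Integrate \eqref{eq:deriv} along the geometric path between these two profiles. In both cases $\xi(y)\le y^{-2/5}$, so Lemmas \ref{lem:hell} and \ref{lem:contract} give
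\begin{equation}\label{eq:explicit}
\EE(\oX_t-\uX_t)^2\le\frac2e\sqrt{\pi_1\pi_2}\,\dist(\uJ_1,\oJ_1)\,\gamma_1^{t-1}.
\end{equation}
It remains to bound the initial distance. By Jensen's inequality, $\oJ_1\ge\uJ_1$.

In case (a), the ratio of corresponding terms of $\oJ_1$ and $\uJ_1$ in \eqref{eq:T} is
\[
\frac{\vartheta\delta_1^2+(1-\vartheta)\delta_2^2}{\{\vartheta\delta_1+(1-\vartheta)\delta_2\}^2}
\le\frac{\delta_1}{\vartheta\delta_1+(1-\vartheta)\delta_2}\le\frac1\vartheta\le9 .
\]
The factor multiplying $\gamma_1^{t-1}$ in \eqref{eq:explicit} is thus at most $(\log9)/e<2$.

In case (b), let $\tilde\pi=\min(\pi_1,\pi_2)$. We have $u\ge yp$, $v\ge yC^o_{12}$ and $D\le p$, and $(c-s)^2/c$ increases with $c\ge s$. Therefore
\begin{align*}
\oJ_1(y)&=\sum_o\Big\{\frac{\pi_1(p-C^o_{21})^2}u+\frac{\pi_2(C^o_{12}-s)^2}v\Big\}\le|\cO|\,\frac{(p-s)^2}{py},\\
\uJ_1(y)&\ge\frac{\tilde\pi^2}p\sum_o(p-s+C^o_{12}-C^o_{21})^2\ge|\cO|\,\frac{\tilde\pi^2(p-s)^2}p .
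\end{align*}
As $y^{2/5}\log(1/y)\le5/(2e)<1$, we obtain $\dist(\uJ_1,\oJ_1)\le1+2\log(1/\tilde\pi)$. The factor in \eqref{eq:explicit} is at most
\[
\frac2e\sqrt{\tilde\pi}\,\{1+2\log(1/\tilde\pi)\}\le8e^{-7/4}<2 .
\]

Finally, in case (b) we have $\gamma_1\le3^{2/5}c_0<0.98$, and $\gamma_1\le c_0<2/e$ if $\pi_1=1/2$. The proposition follows with $\gamma=\max(\gamma_0,0.98)$, and with the two special values stated in the theorem.
\end{proof}

We now return to general core-periphery matrices and pass from the tree to the graph, following the standard argument of \citet{MNS15} and \citet{MX16}. Let $S_i$ be the set of nodes within distance $t-1$ of $i$, and let
\[
Y_i=\PP\big(\theta_i=1\mid A,\ (\theta_j)_{j\notin S_i}\big).
\]

\begin{lemma}\label{lem:couple}
Under Assumptions \ref{as:cp} and \ref{as:sparse}, the graph can be coupled with the tree of Section \ref{sec:tree} so that the following holds with probability $1-o(1)$. The edges meeting $S_i$ form a tree with at most $N^{0.1}$ nodes, which agrees with the labelled oriented tree to depth $t$. Moreover $\hat X_i^{(n)}=\uX_n$ for $n\le t$, and $Y_i=\oX_t+o(1)$.
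\end{lemma}

\begin{proof}
In either model, the expected number of nodes within distance $t$ is at most $(1+2p)^t=N^{o(1)}$. So this number is at most $N^{0.1}$ with probability $1-o(1)$. With probability $1-o(1)$ the block sizes are $N\pi_b+O(N^{0.6})$, and we condition on labels with this property.

Explore the graph from $i$ in breadth-first order, stopping if more than $N^{0.1}$ nodes are found. At a node with label $a$, the numbers of new neighbours with label $b$ and orientation $o$ are independent over $(b,o)$. Each is binomial, with $N\pi_b+O(N^{0.6})$ trials and success probability $C^o_{ab}/N$. Its total variation distance from $\mathrm{Poisson}(C^o_{ab}\pi_b)$ is $O(p^2/N+pN^{-0.4})$, and these errors sum to $o(1)$. The probability of finding a reciprocated edge, or an additional edge between discovered nodes, is $O(p^2N^{-0.9}+pN^{-0.8})=o(1)$. This gives the coupling. On the coupled tree, Algorithm \ref{alg} evaluates \eqref{eq:bp}.

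The set $S_i$ is a function of $A$. Given $A$ and the labels outside $S_i$, the probability of an assignment $\tau$ on $S_i$ is proportional to
\[
\prod_{j\in S_i}\pi_{\tau_j}\ \prod_{\text{edges }(j,k)\text{ meeting }S_i}C_{\tau_j\tau_k}\ \prod_{\text{non-edges }(j,k)\text{ meeting }S_i}\Big(1-\frac{C_{\tau_j\tau_k}}N\Big),
\]
where $\tau=\theta$ outside $S_i$. On the events above, the logarithm of the last product is
\[
-\sum_{j\in S_i}d_{\tau_j}+O\big(N^{0.1}(pN^{-0.4}+p^2/N)\big),
\]
uniformly in $\tau$, and the error term is $o(1)$. Without that term, the weights are those of the tree posterior given the labels at depth $t$. Hence $Y_i=\oX_t+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $X_i^*=\EE(Y_i\mid A)$ and $\hat X_i^{(t)}$ is a function of $A$,
\begin{equation}\label{eq:pyth}
\EE(Y_i-X_i^*)^2+\EE(X_i^*-\hat X_i^{(t)})^2=\EE(Y_i-\hat X_i^{(t)})^2\le2\gamma^{t-1}+o(1),
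\end{equation}
by Lemma \ref{lem:couple} and Proposition \ref{prop:tree}. This proves \eqref{eq:main1}.

To account for the permutation in $\cL$, apply \eqref{eq:pyth} at an auxiliary depth which tends to infinity slowly enough to satisfy Assumption \ref{as:sparse}. At that depth, $\EE|Y_i-X_i^*|\to0$ and $\EE|S_i|=o(N)$. Put $\chi_i=\mathbf 1\{\theta_i=1\}$. For $j\notin S_i$ we have $\Cov(\chi_i,\chi_j\mid A)=\EE[(Y_i-X_i^*)\chi_j\mid A]$. Hence
\begin{equation}\label{eq:cov}
\frac1{N^2}\sum_{i,j}\EE\,|\Cov(\chi_i,\chi_j\mid A)|\le\EE|Y_1-X_1^*|+\frac{\EE|S_1|}N\longrightarrow0 .
\end{equation}
Consider any assignment computed from $A$. Given $A$, its proportion of errors has mean at least $N^{-1}\sum_i\min(X_i^*,1-X_i^*)$. The expectation of its conditional variance is at most the left side of \eqref{eq:cov}. Applying this to an assignment and to its relabelling gives the lower bound in
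\begin{equation}\label{eq:risk}
R_N^*=\EE\min(X_1^*,1-X_1^*)+o(1).
\end{equation}
The upper bound is obtained by thresholding $X_i^*$ at $1/2$.

Let $X_i'$ be any function of $A$. If thresholding $X_i'$ and $X_i^*$ gives different labels, the conditional error probability increases by $|2X_i^*-1|\le2|X_i'-X_i^*|$. So the assignment $\theta'$ obtained by thresholding $X'$ satisfies
\begin{equation}\label{eq:plug}
\EE\,\cL(\theta')\le R_N^*+\frac2N\sum_i\EE|X_i'-X_i^*|+o(1).
\end{equation}
Take $X'=\hat X^{(t)}$. Then \eqref{eq:main1}, the Cauchy--Schwarz inequality and $2\sqrt2<3$ give \eqref{eq:main2}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed}}\label{app:fixed}

\begin{proof}
(i) For fixed $t$, equations \eqref{eq:risk} and \eqref{eq:main1} and Lemma \ref{lem:couple} give
\[
\limsup_{N\to\infty}\big|R_N^*-\EE\min(\uX_t,1-\uX_t)\big|\le\sqrt{2\gamma^{t-1}} .
\]
Let $t\to\infty$. With positive probability the root has no children, and then $X_\infty=\sigma(z_0-d_1+d_2)\in(0,1)$. So $R_\infty>0$.

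\medskip
(ii) Let $\lambda_a=\sum_bC_{ab}\pi_b$. Strict ordering gives $\lambda_1>\lambda_2$. Each nonconstant statistic in \eqref{eq:est1} and \eqref{eq:est2} is $1/N$ times the number of labelled copies of a fixed tree. The only exception is a contribution from triangles when $k=l=1$, which has expectation $O(1/N)$.

Such a count has variance $O(N)$. Indeed, vertex-disjoint copies are independent, while two overlapping copies form a connected graph, whose expected count is $O(N)$. Computing the means shows that \eqref{eq:est1} and \eqref{eq:est2} hold at the true parameters up to errors $O_P(N^{-1/2})$.

Let $m_k=\pi_1\lambda_1^k+\pi_2\lambda_2^k$. Then $\lambda_1$ and $\lambda_2$ are the distinct roots of $x^2-cx+cm_1-m_2$, where $c=(m_3-m_1m_2)/(m_2-m_1^2)$ and $m_2>m_1^2$. Also $\pi_1=(m_1-\lambda_2)/(\lambda_1-\lambda_2)$, and the matrix $(\pi_a\lambda_a^k)$ with $a\in\{1,2\}$ and $k\in\{0,1\}$ is invertible. The estimates are therefore smooth functions of the statistics near their limits, and $(\hat\pi,\hat C)=(\pi,C)+O_P(N^{-1/2})$.

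On the event of Lemma \ref{lem:couple}, the odds returned at node $i$ are a ratio of two sums over labellings of the tree. Every term is a product of $O(N^{0.1})$ positive factors of the form $\pi_a$, $e^{-d_a}$ or $C_{ab}$. Using the estimates multiplies each factor by $1+O_P(N^{-1/2})$, so the log-odds change by $O_P(N^{-0.4})$. The output $X_i'$ with estimated parameters thus satisfies $\EE|X_i'-\hat X_i^{(t)}|\to0$. The claim follows from \eqref{eq:main1}, \eqref{eq:plug} and part (i).

\medskip
(iii) Apply Lemma \ref{lem:couple} and \eqref{eq:main1} at a larger fixed depth, and then let that depth tend to infinity. This shows that the limit exists and equals
\[
\EE(X_\infty-\uX_t)^2=\EE X_\infty^2-M_{\pi_1}(\uJ_t).
\]
If $ps=qr$, then $\Delta=0$ and $\uJ_t=\uJ_1$ for all $t$, so the limit is zero. Otherwise
\[
\uJ_2-\uJ_1=\sum_oD\Delta^2\{M_\vartheta(\uJ_1)-\vartheta^2\}>0,
\]
because the posterior is not constant for a profile in $\cJ$. By \eqref{eq:deriv} along the linear path, $J'>J$ on $[0,1]$ implies $M_\vartheta(J')>M_\vartheta(J)$. It then implies $TJ'>TJ$ by \eqref{eq:T2}. By induction, $M_{\pi_1}(\uJ_t)$ is strictly increasing in $t$.
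\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

\begin{proof}
Let $q=r=e\varepsilon^{-2}$. If $\pi_1=\varepsilon$, take $s=q$ and $p=q+\varepsilon^{-2}$. If $\pi_2=\varepsilon$, take $p=q$ and $s=q-\varepsilon^{-2}$. Upper and lower signs below refer to these two cases.

Let $x_t$ be the posterior probability of the small block given the unlabelled tree to depth $t$. Let $\Lambda_t$ be the likelihood ratio of the small block against the large one, and let $\mu$ be the unconditional law of that tree. The depth-$t$ subtrees of the children of the root have intensity $(q\pm\varepsilon^{-2}x_t)\mu$ if the root lies in the small block, and $q\mu$ otherwise. Writing $\EE'$ for expectation given the small block, we get
\[
\EE'\Lambda_{t+1}=\exp\Big(\frac{\varepsilon^{-4}\,\EE x_t^2}q\Big)=\exp\Big(\frac{\EE x_t^2}{e\varepsilon^2}\Big).
\]
By Bayes' rule and Jensen's inequality,
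\[
\EE x_{t+1}^2=\varepsilon\,\EE'x_{t+1}\le\frac{\varepsilon^2\,\EE'\Lambda_{t+1}}{\varepsilon\,\EE'\Lambda_{t+1}+1-\varepsilon}\le\varepsilon^2\,\EE'\Lambda_{t+1}.
\]
Starting from $x_0=\varepsilon$, induction gives $\EE x_t^2\le e\varepsilon^2$ for all $t$. By Lemma \ref{lem:couple} and Markov's inequality, the expected proportion of nodes which \bpc\ assigns to the small block is at most $4e\varepsilon^2+o(1)$. A constant assignment has expected loss $\varepsilon+o(1)$. Hence $\EE\,\cL(\hat\theta^{(t)})\ge\varepsilon-4e\varepsilon^2-o(1)$, which proves the first claim.

For the second claim, condition on labels for which the small block $S$ has size $\varepsilon N+o(N)$. For a set $U$ of $n=\lfloor\varepsilon N\rfloor$ nodes, the number of edges inside $U$ has mean
\[
\frac qN\binom n2\pm\frac1{\varepsilon^2N}\binom{|U\cap S|}2\le eN .
\]
By Bernstein's inequality, it differs from its mean by more than $N/12$ with probability at most $2e^{-N/800}$. There are at most $\exp\{N\varepsilon\log(e/\varepsilon)\}$ such sets, and $\varepsilon\log(e/\varepsilon)<1/900$. So with probability $1-o(1)$, no set deviates by more than $N/12$.

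Estimate $S$ by a set $\hat U$ of size $n$ with the most internal edges in the first case, and the fewest in the second. Put $\omega=|\hat U\cap S|/(\varepsilon N)$. Comparing $\hat U$ with a set which differs from $S$ in $o(N)$ nodes gives $(1-\omega^2)N/2\le N/6+o(N)$. The loss is therefore at most $2\varepsilon(1-\sqrt{2/3})+o(1)$, and $2(1-\sqrt{2/3})<0.4$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:example}}\label{app:example}

\begin{proof}
For any multiple of $C_0$ and either orientation,
\[
\frac{\delta_1}{\delta_2}=\frac{2(1+y)}{3+2y}\in\Big[\frac23,\frac45\Big].
\]
A random variable $\delta$ with values in $\{\delta_1,\delta_2\}$ satisfies $\EE\delta^2=(\delta_1+\delta_2)\EE\delta-\delta_1\delta_2$. Maximising over $\EE\delta$ gives
\[
\frac{\EE\delta^2}{(\EE\delta)^2}\le\frac{(\delta_1+\delta_2)^2}{4\delta_1\delta_2}\le\frac{25}{24}.
\]
Hence $\dist(\uJ_1,\oJ_1)\le\log(25/24)$, and the factor multiplying $\gamma_1^{t-1}$ in \eqref{eq:explicit} is at most $e^{-1}\log(25/24)<0.016$. Since $\kappa=1/3$ and $\pi_1/\pi_2\le9$, we have $\gamma_1\le9^{-3/5}c_0<0.17$. Using \eqref{eq:explicit} in place of Proposition \ref{prop:tree} in \eqref{eq:pyth} completes the proof.
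\end{proof}

\end{document}
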